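# Certification of Reward Shift in RLHF under a Preference Label Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalisation bounds for reinforcement learning from human feedback (RLHF) control reward shift through the squared error of the reward model against an oracle reward, which nobody observes. We determine, up to absolute constants, how many prompts, rollouts and Bradley–Terry preference labels it takes to certify this error, with no assumption on the bounded oracle reward. We account for (1) *partial identifiability*: labels reveal the error only up to a constant per prompt, and the identifiable part suffices to bound the error in every policy's gain; and (2) *unknown error scale*: a reward model may be slightly wrong everywhere, or badly wrong rarely. Certifying the root-mean-square error to accuracy $\varepsilon$ with confidence $1-\delta$, in $R$ rounds of labelling, takes
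$$\Theta\big(\varepsilon^{-2}\log(1/\varepsilon)\,\log^{(R)}(1/\varepsilon)\,\log(1/\delta)\big)$$
labels, where $\log^{(R)}$ is the $R$-fold logarithm, floored at one. We also treat two special cases: (1) labelling all prompts equally costs $\Theta(\varepsilon^{-3}\log(1/\delta))$, and (2) in bandits with many optimal arms, a logarithmic factor whose necessity was left open is unavoidable for parameter-free algorithms. The theory gives an order-optimal allocation of a budget across prompts, rollouts and labels.

## 1 Introduction

RLHF optimises a policy against a reward model learned from human comparisons. The policy then moves away from the data on which the model was trained, and the model's errors can be amplified (Gao et al., 2023). Tang, Chen and He (2026) bound this *reward shift error* by a $\chi^2$ coverage coefficient times $\sqrt{L^{(2)}_{\rm train}}$, where $L^{(2)}_{\rm train}$ is the mean-squared error against the oracle reward.

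They make two remarks in passing. The quantity $L^{(2)}_{\rm train}$ is typically not observable from pairwise labels (their Section 3). Their analysis allocates prompts and rollouts, but gives no rule for the number of labels (their Section 6.2.3). This paper settles the question behind both remarks: how should labels be bought so that the reward shift term becomes a number that can be computed and trusted? There are two obstacles.

*Partial identifiability.* Comparisons do not change when a function of the prompt is added to the reward. Moreover, a single label on a prompt cannot separate model error from annotator noise. Some prompts must therefore be labelled repeatedly.

*Unknown error scale.* A root-mean-square error of $\varepsilon$ may be an error of size $\varepsilon$ on all prompts, an error of constant size on an $\varepsilon^2$ fraction of them, or anything between. The first calls for many labels on a few prompts, and the second for a few labels on many prompts. A certificate must rule out all these cases at once.

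We develop a certification theory with three components: (1) a *decomposition* that isolates the identifiable error and shows that it governs reward shift; (2) a *multilevel audit* that estimates this error; and (3) an *information inequality*, which shows that even a fully adaptive audit must pay for each error scale separately. The resulting label complexities are as follows, each multiplied by $\log(1/\delta)$.

| Labelling scheme | Necessary and sufficient order |
|---|---|
| One label per prompt | no finite budget suffices |
| The same number of labels on every prompt | $\varepsilon^{-3}$ |
| One round | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| Two rounds | $\varepsilon^{-2}\log(1/\varepsilon)\log\log(1/\varepsilon)$ |
| $R$ rounds | $\varepsilon^{-2}\log(1/\varepsilon)\log^{(R)}(1/\varepsilon)$ |
| Unrestricted | $\varepsilon^{-2}\log(1/\varepsilon)$ |

Two practical implications follow. (1) *Budget allocation*: one audit, with two rollouts per prompt, attains the optimal order in all three resources. (2) *Label scheduling*: unequal numbers of labels per prompt save a polynomial factor, whereas adaptivity saves exactly one logarithm.

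## 2 Related Work

**Reward error in RLHF theory.** Zhu et al. (2023) and Zhan et al. (2023) bound the error of a fitted reward by assuming that the oracle belongs to a known class. Tang et al. (2026) leave the error as a term in their bound. We certify it for an arbitrary given model. The centring and the change of measure in Section 4.1 are standard in this literature.

**Inference from repeated labels.** Barber (2020) shows that distribution-free inference on a conditional mean is severely limited when covariates never repeat, and Lee and Barber (2021) use chance repetitions to estimate a model's error. Our one-label impossibility is an instance of this phenomenon. Johnson et al. (2024) estimate squared error from pairs of independent responses, a device we also use. Kania et al. (2025) study minimax testing of binomial mixtures, in Wasserstein distance, with a common number of trials. In our problem the numbers of trials are chosen by the auditor.

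**Populations of coins.** The closest work concerns finding a rare biased coin (Chandrasekaran and Karp, 2014). When both the fraction $\alpha$ of such coins and their gap $\Delta$ are unknown, Jamieson et al. (2016) give an upper bound that exceeds their lower bound of order $1/(\alpha\Delta^2)$ by logarithmic factors. De Heide et al. (2021) meet a similar factor and ask whether it is necessary. Lee and Valiant (2021) obtain tight bounds for estimating the fraction of positive coins at a known gap, and also reduce adaptive lower bounds to single coins. These lower bounds each treat one scale. Our inequality sums the information over many scales, for every number of rounds.

**Multiscale sampling.** Our schedule follows Levin's work-investment strategy (see Goldreich, 2014), and our telescoping estimator follows multilevel Monte Carlo (Giles, 2008). Adaptive inner sampling for nested expectations is studied by Giles and Haji-Ali (2019) and in a recent preprint (arXiv:2612.50848). Our target is the square root of such an expectation, so near zero the expectation itself is needed to accuracy $\varepsilon^2$. Iterated logarithms, and elimination schedules that grow as a tower, appear in the work of Agarwal et al. (2017) on best-arm identification in few rounds. To our knowledge, the matching bounds below are new.

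## 3 Preliminaries

**RLHF.** Prompts and responses range over countable sets. The oracle reward $r^\star$ and the reward model $\hat r$ take values in $[0,1]$, and $e=\hat r-r^\star$. The training distribution is $D_{\rm train}(x,y)=\rho_{\rm label}(x)\pi_{\rm ref}(y\mid x)$, and $L^{(2)}_{\rm train}=\mathbb E_{D_{\rm train}}[e^2]$.

A *deployment* is a prompt distribution $\rho$ together with a policy $\pi$. Its joint law is $D(x,y)=\rho(x)\pi(y\mid x)$. Its regularised *gain* over the reference policy, under reward $r$ and with regularisation strength $\beta\ge0$, is
$$\Gamma^r(D)=\mathbb E_{X\sim\rho}\Big[\mathbb E_{\pi}\,r(X,Y)-\mathbb E_{\pi_{\rm ref}}\,r(X,Y)-\beta\,\mathrm{KL}\big(\pi(\cdot\mid X)\,\|\,\pi_{\rm ref}(\cdot\mid X)\big)\Big].$$
Define
$$\bar e(x)=\mathbb E_{Y\sim\pi_{\rm ref}(\cdot\mid x)}e(x,Y),\qquad e^\circ=e-\bar e,\qquad S=\sqrt{\mathbb E_{D_{\rm train}}[(e^\circ)^2]}.$$
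We call $S$ the *centred error*.

**Preference labels.** Write $\sigma(t)=1/(1+\exp(-t))$. The following is our only assumption on feedback.

**Assumption 1** (Bradley–Terry labels). A label on $(x,y,y')$ prefers $y$ with probability $\sigma(r^\star(x,y)-r^\star(x,y'))$, independently of the past. The same triple may be labelled repeatedly.

**Audits.** An *audit* knows $\rho_{\rm label}$, $\pi_{\rm ref}$ and $\hat r$, but not $r^\star$. It draws at most $n$ prompts from $\rho_{\rm label}$ and at most $n_{\rm roll}$ rollouts from $\pi_{\rm ref}$. It buys at most $N$ labels, each comparing two rollouts of one prompt. The three budgets are deterministic and are the same for all instances.

An *$R$-round* audit buys its labels in at most $R$ batches. Each batch may depend on all earlier data and on private randomness. Taking $R=N$ allows full adaptivity.

**Definition 1** (Certificate). The output $U$ of an audit is an *$(\varepsilon,\delta)$-certificate* if $\Pr(S\le U\le S+2\varepsilon)\ge1-\delta$ on every instance.

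Throughout, $0<\varepsilon\le1/32$ and $0<\delta\le1/64$. The iterated logarithms are
$$\lambda_0=1/\varepsilon,\qquad \lambda_{k+1}=\max\{1,\log\lambda_k\}.$$
The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Main Results

This section builds the audit and proves its optimality. Complete proofs are in Appendix C.

### 4.1 Decomposing the Oracle Risk

**Lemma 1** (Oracle risk decomposition). *We have $L^{(2)}_{\rm train}=S^2+\mathbb E_{\rho_{\rm label}}[\bar e^2]$. The second term is not identifiable: an audit whose output bounds $L^{(2)}_{\rm train}$ with probability $1-\delta$ on every instance must output at least $1/4$, with probability at least $1-\delta$, when $\hat r=r^\star\equiv1/2$.*

The unidentifiable term has no effect on gains.

**Lemma 2** (Centred reward shift bound). *Every deployment with $\chi^2(D\|D_{\rm train})<\infty$ satisfies*
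$$|\Gamma^{\hat r}(D)-\Gamma^{r^\star}(D)|\le\sqrt{\chi^2(D\|D_{\rm train})}\;S.$$
*For some deployment with $\chi^2(D\|D_{\rm train})\le1$, the left-hand side is at least $S/2$.*

**Remark 1.** Within a factor of two, $S$ is the worst reward shift error over the unit $\chi^2$ ball. Our lower bounds therefore apply to every method of certifying reward shift uniformly over this ball.

### 4.2 Estimating One Reward Gap

A *pair* is a triple $\omega=(x,y,y')$, where $x\sim\rho_{\rm label}$ and $y,y'$ are independent draws from $\pi_{\rm ref}(\cdot\mid x)$. Let $p$ and $\hat p$ be the probabilities that $y$ wins under $r^\star$ and under $\hat r$. Put
$$d=p-\hat p,\qquad g=\operatorname{logit}p-\operatorname{logit}\hat p=e(x,y')-e(x,y).$$
Both logits lie in $[-1,1]$, where $1/6\le\sigma'\le1/4$. Hence
$$|g|\le2,\qquad |g|/6\le|d|\le|g|/4,\qquad \mathbb E[g^2]=2S^2.\tag{1}$$

**Lemma 3** (Gap estimator). *Fix a pair. Let $B$ count the wins of $y$ in $b\ge2$ labels, let $h_k=\sum_{i=1}^k1/i$ with $h_0=0$, and set $G=h_B-h_{b-B}-\operatorname{logit}\hat p$. Then*
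$$|\mathbb EG-g|\le(3/4)^b,\qquad \operatorname{Var}G\le13/b.$$

Bias corrections of this digamma type are classical in entropy estimation (Grassberger, 1988).

### 4.3 Screening for Large Errors

We next need a cheap test of whether $|d|$ exceeds a threshold. In this subsection assume $\lambda_R\ge2$, and put $a_k=\lambda_{R-k+1}$ for $1\le k\le R+1$. Then
$$a_1=\lambda_R,\qquad a_{k+1}=\exp(a_k)\ge2a_k,\qquad a_R=\lambda_1,\qquad a_{R+1}=1/\varepsilon.$$

**The screen at threshold $u\in(0,1]$.** In round $k=1,\dots,R$, buy $m_k=\lceil8a_k/v_k^2\rceil$ fresh labels on the pair. Let $\hat d_k$ be their win frequency minus $\hat p$. The thresholds are
$$v_1=u,\qquad v_k=\sqrt{u\,|\hat d_1|}\quad(k\ge2).$$
If $|\hat d_k|<v_k$, stop and output $0$. If the pair survives all $R$ rounds, output $1$.

**Lemma 4** (Screening bound). *Fix a pair, and let $z=|d|/u$ and $\kappa(z)=z^{-1}\mathbf 1\{z>1/2\}$. The output $I$ of the screen satisfies:*

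1. *$\Pr(I=1)\le2\varepsilon^4$ if $z\le1/2$;*
2. *$\Pr(I=0)\le C\exp(-z)$;*
3. *the expected number of labels is at most $Cu^{-2}\big(\lambda_R+\lambda_1\kappa(z)\big)$.*

**Proof sketch.** A pair with small error reaches round $k\ge2$ with probability at most $2a_k^{-4}$, which pays for that round. A pair with large error raises its own threshold, and is therefore confirmed with fewer labels.

**Remark 2.** The factor $\kappa(z)$ is summable over dyadic thresholds. A badly modelled pair thus incurs the confirmation cost $\lambda_1$ only a bounded number of times in total across scales.

### 4.4 Label Complexity Upper Bound

Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $u_j=2^{-j}$. At each level $j=0,\dots,J$, draw $n_j=\lceil C_0u_j^2/\varepsilon^2\rceil$ independent pairs, where $C_0$ is a large absolute constant. On each pair, using disjoint sets of labels, compute:

- two gap estimates $G,G'$, each from $b_j=\lceil4^j+14\lambda_1\rceil$ labels;
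- the screen output $I$ at threshold $u_j$, with $I=1$ if $j=J$;
- the screen output $I'$ at threshold $u_{j-1}$, with $I'=0$ if $j=0$.

Set $Z=\tfrac12GG'(I-I')$. Let $\hat L$ be the sum, over levels, of the average of $Z$ at that level. All levels run in parallel, and the labels for $G,G'$ are bought in the first round. The audit returns $\varepsilon$ plus the median of $O(\log(1/\delta))$ independent copies of $\sqrt{\hat L_+}$, each run under a label cap.

**Theorem 1** (Upper bound). *For every $R\ge1$, an $R$-round audit with two rollouts per prompt returns an $(\varepsilon,\delta)$-certificate using*
$$n\le C\varepsilon^{-2}\log(1/\delta),\qquad N\le C\varepsilon^{-2}\lambda_1\lambda_R\log(1/\delta).$$

**Proof sketch.** The screening probabilities telescope, so $\hat L$ is nearly unbiased for $S^2$. A pair contributes mainly at the level where $u_j\approx|d|$. This gives variance $O(\varepsilon^2(S^2+\varepsilon^2))$, which is what accuracy $\varepsilon$ in $S$ requires.

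### 4.5 Label Complexity Lower Bound

A coin of *tilt* $\gamma$ shows $\pm1$ with probabilities $(1\pm\tanh\gamma)/2$. Consider any finite collection of coins, and any randomised strategy that makes at most $N$ flips in $R$ rounds. For $1\le j\le J_0:=\lfloor\log_4(1/\varepsilon)\rfloor$, put
$$\gamma_j=2^{-j},\qquad\alpha_j=16\varepsilon^2/\gamma_j^2\le16\varepsilon\le1/2.$$
Let $P_0$ be the law of the transcript when all coins are fair. Let $P_j$ be its law when each coin independently has tilt $\gamma_j$ with probability $\alpha_j$, and is fair otherwise.

**Lemma 5** (Multiscale information inequality).
$$\sum_{j=1}^{J_0}\mathrm{KL}(P_0\|P_j)\le C\,\frac{\varepsilon^2N}{\lambda_R}.$$

**Proof sketch.** A coin carries appreciable information about scale $j$ only once its likelihood ratio at that scale becomes large. Its partial sums must then reach height of order $2^j$, and Doob's inequality bounds the total contribution of all these heights by the expected number of flips. With $R$ rounds, some batch must in addition be ordered before the evidence justifies its size. This costs the factor $\lambda_R$.

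**Remark 3.** The usual change-of-measure argument bounds each summand by $C\varepsilon^2N$. Lemma 5 gives that bound for the whole sum, and this is the source of the logarithm in the next theorem.

**Theorem 2** (Lower bound). *Suppose an $R$-round audit satisfies $\Pr(S\le U)\ge1-\delta$ on every instance, and $\Pr(U\le2\varepsilon)\ge1/2$ whenever $r^\star=\hat r$. Then*
$$\min\{n,n_{\rm roll}\}\ge c\,\varepsilon^{-2}\log(1/\delta),\qquad N\ge c\,\varepsilon^{-2}\lambda_1\lambda_R\log(1/\delta).$$
*The bound on $N$ remains true when instances are restricted to two responses per prompt, or to a single prompt.*

**Remark 4.** The hypothesis is weaker than Definition 1, since it asks for a small output only when the model is exactly right. The single-prompt case shows that the cost arises even without prompt shift.

### 4.6 Certified Reward Shift Bound

**Theorem 3** (Certified reward shift bound). *With probability at least $1-\delta$, the output $U$ of Theorem 1 satisfies $U\le\sqrt{L^{(2)}_{\rm train}}+2\varepsilon$ and, simultaneously for all deployments with finite $\chi^2$ divergence,*
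$$|\Gamma^{\hat r}(D)-\Gamma^{r^\star}(D)|\le\sqrt{\chi^2(D\|D_{\rm train})}\;U.$$
*Conversely, suppose that on every instance, with probability $1-\delta$, the output $V$ of an $R$-round audit bounds the left-hand side for all $D$ with $\chi^2(D\|D_{\rm train})\le1$. If $\Pr(V\le\varepsilon)\ge1/2$ whenever $r^\star=\hat r$, then the audit obeys the lower bounds of Theorem 2.*

**Remark 5.** The policy may be chosen after seeing the audit, and no complexity term is needed. The gain $\Gamma^{\hat r}$ and the coverage factor do not involve $r^\star$, so estimating them requires no labels.

## 5 Special Cases

### 5.1 Equal Numbers of Labels per Prompt

Call an audit *$m$-balanced* if it buys exactly $m$ labels for each of its $n$ prompt draws, so that $N=nm$.

**Theorem 4** (Balanced audits). *An $m$-balanced audit that meets the hypothesis of Theorem 2 satisfies*
$$nm(m-1)\ge c\,\varepsilon^{-4}\log(1/\delta),\qquad N\ge c\,\varepsilon^{-3}\log(1/\delta).$$
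*In particular, $m=1$ is impossible. A one-round balanced audit with $m=2\lceil14/\varepsilon\rceil$ returns an $(\varepsilon,\delta)$-certificate with $N\le C\varepsilon^{-3}\log(1/\delta)$.*

### 5.2 Bandits with Many Optimal Arms

A learner with $T$ pulls draws arms from an infinite reservoir and must return an optimal one. A fraction $\alpha$ of the arms is optimal, and the others are worse by at least $\Delta$. De Heide et al. (2021, their Elimination algorithm) achieve error probability at most
$$2\log(T)\exp\big(-cT\alpha\Delta^2/\log T\big)$$
without knowing $\alpha$ or $\Delta$. They ask whether the $\log T$ in the exponent is needed.

**Corollary 1** (Cost of unknown parameters). *Fix $T$, $\varepsilon$, and an algorithm that is not told $\alpha$ or $\Delta$. There is a Bernoulli reservoir with $3\varepsilon^2\le\alpha\Delta^2\le4\varepsilon^2$ on which the error probability is at least*
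$$\tfrac13\exp\big(-CT\alpha\Delta^2/\log(1/\varepsilon)\big).$$

**Remark 6.** For $T\ge2^{15}$, take $\varepsilon=T^{-1/3}$. The exponent then has order $T\alpha\Delta^2/\log T\asymp T^{1/3}/\log T$, which matches their upper bound. No parameter-free algorithm can remove the logarithm.

## 6 Practical Implications

### 6.1 Budget Allocation across Prompts, Rollouts and Labels

Extend the cost model of Tang et al. (2026) by charging $c_{\rm prefill}$ per prompt, $c_{\rm decode}$ per rollout and $c_{\rm label}$ per label. Theorems 1 and 2 match in each resource separately, which gives the following rule.

**Corollary 2** (Optimal allocation). *For all non-negative prices, the least value of $c_{\rm prefill}\,n+c_{\rm decode}\,n_{\rm roll}+c_{\rm label}\,N$ for an $R$-round $(\varepsilon,\delta)$-certificate is*
$$\Theta\Big(\varepsilon^{-2}\log(1/\delta)\,\big[c_{\rm prefill}+c_{\rm decode}+c_{\rm label}\,\lambda_1\lambda_R\big]\Big).$$
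*It is attained with two rollouts per prompt and an average of $\Theta(\lambda_1\lambda_R)$ labels per prompt.*

### 6.2 Label Scheduling

The average in Corollary 2 should be spread very unevenly. In the first round, level $j$ gives order $4^j\lambda_R+\lambda_1$ labels to each prompt in a fraction of order $4^{-j}$ of the sample. Whenever the number of labels per prompt is quadrupled, the number of such prompts is therefore roughly quartered. A second round replaces one factor $\log(1/\varepsilon)$ by $\log\log(1/\varepsilon)$, and later rounds save little more.

These statements concern orders of magnitude. We have not optimised the constants, and a balanced audit may be cheaper at moderate accuracy. The labels must be fresh, and repeated labels must be independent, as in Assumption 1. The rule covers the certification of a given model; the number of labels needed to train an accurate one depends on the function class.

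## 7 Conclusions

The oracle risk in RLHF generalisation bounds has an unidentifiable part, which does not affect policy gains, and an identifiable part, which determines their worst-case error. We have found the order of the prompts, rollouts and labels needed to certify the identifiable part, for every number of labelling rounds. Full adaptivity needs $\varepsilon^{-2}\log(1/\varepsilon)$ labels at constant confidence, because each error scale must be paid for separately. The resulting certificate holds for all policies with finite coverage at once and supplies an explicit allocation rule for preference data.

---

# Supplementary Material

## A Notation

| Symbol | Meaning |
|---|---|
| $S$, $U$ | Centred error and its certificate |
| $n$, $n_{\rm roll}$, $N$, $R$ | Budgets of prompts, rollouts, labels and rounds |
| $\lambda_k$ | $k$-fold logarithm of $1/\varepsilon$, floored at one |
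| $d$, $g$ | Error of a pair on the probability scale and on the reward scale |
| $u_j$, $n_j$, $b_j$ | Threshold, number of pairs, and labels per gap estimate at level $j$ |
| $\gamma_j$, $\alpha_j$ | Tilt and fraction of biased coins at scale $j$ |
| $\psi(v)$ | $v-\log(1+v)$, for $v>-1$ |

## B Definitions and Lemmas

We use the following standard facts (Boucheron et al., 2013; Williams, 1991).

- **Hoeffding's inequality.** The mean of $m$ independent $[0,1]$-valued variables exceeds its expectation by $t$ or more with probability at most $\exp(-2mt^2)$. The same holds for the lower tail.
- **Efron–Stein inequality.** If $B\sim\mathrm{Bin}(b,p)$ and $B'\sim\mathrm{Bin}(b-1,p)$, then $\operatorname{Var}f(B)\le bp(1-p)\,\mathbb E(f(B'+1)-f(B'))^2$.
- **Doob's inequality and Wald's identity.** For a simple symmetric random walk $W$ and a bounded stopping time $T$, $\mathbb E\max_{t\le T}W_t^2\le4\,\mathbb EW_T^2=4\,\mathbb ET$.
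- **Maximal inequality.** A non-negative supermartingale started at $x$ ever reaches $y>0$ with probability at most $x/y$.
- **Data processing.** For every event $E$, $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$.

The last fact implies that
$$P(E)\ge\tfrac12\ \text{ and }\ Q(E)\le2\delta\quad\Longrightarrow\quad\mathrm{KL}(P\|Q)\ge\tfrac12\log\tfrac1{8\delta}\ge\tfrac14\log\tfrac1\delta.\tag{2}$$

**Lemma 6** (From variance to a certificate). *Suppose $|\mathbb E\hat L-S^2|\le\varepsilon^2/8$ and $\operatorname{Var}\hat L\le\varepsilon^2(S^2+\varepsilon^2)/64$. Then $|\sqrt{\hat L_+}-S|\le\varepsilon$ with probability at least $15/16$. Moreover, take an odd number $t\ge4\log(1/\delta)$ of independent estimates, each within $\varepsilon$ of $S$ with probability at least $7/8$. Their median plus $\varepsilon$ is an $(\varepsilon,\delta)$-certificate.*

*Proof.* Put $s=\max\{S,\varepsilon\}$, so that $\operatorname{Var}\hat L\le\varepsilon^2s^2/32$. By Chebyshev's inequality, $|\hat L-\mathbb E\hat L|\le3\varepsilon s/4$ except with probability at most $1/18$. On this event $|\hat L_+-S^2|\le\varepsilon s$. If $S\ge\varepsilon$, use $|\sqrt x-S|\le|x-S^2|/S$. Otherwise use $|\sqrt x-S|\le\sqrt{|x-S^2|}$.

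The median fails only if at least half of the estimates fail. By Hoeffding's inequality, this has probability at most $\exp(-2t(3/8)^2)\le\delta$. ∎

## C Proofs

### C.1 Decomposition

*Proof of Lemma 1.* The identity holds because $e^\circ$ has conditional mean zero given the prompt. For $\hat r\equiv1/2$, the oracles $r^\star\equiv1/2$ and $r^\star\equiv1$ generate identically distributed labels. The second has $L^{(2)}_{\rm train}=1/4$. ∎

*Proof of Lemma 2.* Let $w=D/D_{\rm train}$. The KL penalty is finite when $\chi^2$ is finite, and it cancels in the difference of gains. Since $\mathbb E_{D_{\rm train}}e^\circ=0$,
$$\Gamma^{\hat r}(D)-\Gamma^{r^\star}(D)=\mathbb E_D[e^\circ]=\mathbb E_{D_{\rm train}}[(w-1)e^\circ].$$
Cauchy–Schwarz gives the upper bound.

For the converse, assume $S>0$ and take expectations under $D_{\rm train}$. Let $f$ be the positive or the negative part of $e^\circ$, chosen so that $\mathbb Ef^2\ge S^2/2$. We have $\mathbb Ef=\mathbb E|e^\circ|/2\le S/2$. Hence $w=1+(f-\mathbb Ef)/S$ is a positive density, and $D=wD_{\rm train}$ is a deployment. It satisfies
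$$\chi^2(D\|D_{\rm train})=\operatorname{Var}(f)/S^2\le1,\qquad|\mathbb E_De^\circ|=\mathbb Ef^2/S\ge S/2.\qquad∎$$

### C.2 Gap Estimation

*Proof of Lemma 3.* Write $q=1-p$. From $h_B=\int_0^1(1-x^B)/(1-x)\,dx$ and the substitution $w=q+px$, we get
$$\mathbb Eh_B=\int_q^1\frac{1-w^b}{1-w}\,dw=\sum_{k=1}^b\frac{1-q^k}{k}.$$
By symmetry, $\mathbb E[h_B-h_{b-B}]=\sum_{k\le b}(p^k-q^k)/k$. The full series sums to $\log(p/q)$. Since $p,q\le\sigma(1)<3/4$, the remainder has absolute value at most
$$\frac{\sigma(1)^{b+1}}{(b+1)(1-\sigma(1))}=\frac{\exp(1)}{b+1}\,\sigma(1)^b\le(3/4)^b.$$

The increment of $k\mapsto h_k-h_{b-k}$ is $1/(k+1)+1/(b-k)$. For $B'\sim\mathrm{Bin}(b-1,p)$,
$$\mathbb E\frac1{(B'+1)^2}\le\mathbb E\frac2{(B'+1)(B'+2)}\le\frac2{b(b+1)p^2}.$$
The same bound holds for $\mathbb E(b-B')^{-2}$, with $q$ in place of $p$. The Efron–Stein inequality now gives $\operatorname{Var}G\le4(q/p+p/q)/b\le8\cosh(1)/b\le13/b$. ∎

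### C.3 Screening

*Proof of Lemma 4.* In every round that is run, $u\le v_k\le1$. Hence $m_k\le9a_k/v_k^2$. We also have $a_k\ge2^k$ and $\sum_{k\le R}a_k\le2\lambda_1$.

*Small errors.* Let $z\le1/2$. Surviving round $k$ requires $|\hat d_k-d|\ge v_k/2$. Given the past, this has probability at most
$$2\exp(-m_kv_k^2/2)\le2\exp(-4a_k)=2a_{k+1}^{-4}.$$
Taking $k=R$ proves part 1. The expected number of labels is at most
$$9u^{-2}\Big(a_1+2\sum_{k\ge2}a_k^{-3}\Big)\le Cu^{-2}\lambda_R,$$
which proves part 3 in this case.

*Large errors.* Let $z>1/2$ and $\mathcal A=\{|\hat d_1-d|\le|d|/2\}$. Then $\Pr(\mathcal A^c)\le2\exp(-4a_1z^2)\le2\exp(-8z^2)$.

On $\mathcal A$, we have $v_k^2\ge u^2z/2$ for $k\ge2$. The expected number of labels after the first round is therefore at most
$$18\lambda_1u^{-2}\big(2/z+2\exp(-8z^2)\big)\le C\lambda_1u^{-2}/z.$$
The first round costs at most $9\lambda_Ru^{-2}$. This completes part 3.

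For part 2 we may assume $z\ge6$, by enlarging $C$. On $\mathcal A$ the pair survives the first round, and for $k\ge2$,
$$v_k^2\le\tfrac32u|d|=\frac{3d^2}{2z}\le\frac{d^2}4.$$
Stopping in round $k\ge2$ then requires $|\hat d_k-d|>|d|/2$. Given the past, this has probability at most
$$2\exp(-4a_kd^2/v_k^2)\le2\exp(-8a_kz/3)\le2\exp(-kz).$$
Summing over $k$ and adding $\Pr(\mathcal A^c)$ proves part 2. ∎

### C.4 Upper Bound

*Proof of Theorem 1.* If $\lambda_R<2$, use only $R'$ rounds, where $R'$ is the largest index with $\lambda_{R'}\ge2$. Such an index $R'\ge1$ exists because $\lambda_1\ge\log32$. It satisfies $\lambda_{R'}<\exp(2)\le\exp(2)\lambda_R$. We may therefore assume $\lambda_R\ge2$. Note that $\varepsilon/2<u_J\le\varepsilon$.

Write $Z_j$ for the variable $Z$ at level $j$. Given the pair $\omega$, the variables $G,G',I,I'$ are independent.

*Bias.* For $0\le j<J$, let $f_j(\omega)$ be the probability that the screen at $u_j$ outputs $1$. Set $f_{-1}=0$ and $f_J=1$. With $\bar g_j=\mathbb E[G\mid\omega]$,
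$$\mathbb E[Z_j\mid\omega]=\tfrac12\bar g_j^{\,2}\,(f_j-f_{j-1}).$$
Lemma 3 and $b_j\ge14\lambda_1$ give $|\bar g_j-g|\le\varepsilon^4$, and hence $|\bar g_j^{\,2}-g^2|\le5\varepsilon^4$. The differences $f_j-f_{j-1}$ lie in $[-1,1]$ and sum to one. By (1),
$$|\mathbb E\hat L-S^2|\le\tfrac52(J+1)\varepsilon^4\le\varepsilon^2/8.$$

*Variance.* Lemma 3 and (1) give $\mathbb E[G^2\mid\omega]\le C(d^2+u_j^2)$. Put $\xi_j=\Pr(I\ne I'\mid\omega)$. Then
$$\operatorname{Var}\hat L\le\sum_j\frac{\mathbb EZ_j^2}{n_j}\le\frac{C\varepsilon^2}{C_0}\,\mathbb E\sum_{j=0}^J\frac{d^4+u_j^4}{u_j^2}\,\xi_j.\tag{3}$$
Fix $\omega$, put $z_j=|d|/u_j$, and split the sum into three parts.

- Suppose $z_j>1/2$. Then $\xi_j\le C\exp(-z_j/2)$. For $j\ge1$ this follows from Lemma 4(2), since $I\ne I'$ forces one of the screens to output $0$. For $j=0$ it holds because $z_0\le1$. The summand is at most $Cd^2(z_j^2+z_j^{-2})\exp(-z_j/2)$. As $z_j$ doubles with $j$, these summands total at most $Cd^2$.
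- Suppose $z_j\le1/2$ and $j<J$. Lemma 4(1) gives $\xi_j\le4\varepsilon^4$. The summand is at most $8u_j^2\varepsilon^4$, and these total at most $C\varepsilon^4$.
- Suppose $z_j\le1/2$ and $j=J$. The summand is at most $2u_J^2\le2\varepsilon^2$.

The sum in (3) is thus at most $C(d^2+\varepsilon^2)$. By (1), $\mathbb Ed^2\le S^2/8$. For a sufficiently large absolute constant $C_0$, we obtain $\operatorname{Var}\hat L\le\varepsilon^2(S^2+\varepsilon^2)/64$.

*Budget.* Since $u_j>\varepsilon/2$, we have $n_j\le(C_0+4)u_j^2/\varepsilon^2$. One copy of $\hat L$ therefore uses at most $C\varepsilon^{-2}$ prompts. By Lemma 4(3), the expected number of labels at level $j$ is at most
$$C\varepsilon^{-2}\Big(\lambda_R+\lambda_1u_j^2+\lambda_1\,\mathbb E\big[\kappa(2^j|d|)+\kappa(2^{j-1}|d|)\big]\Big).$$
For every $d$, $\sum_{j\in\mathbb Z}\kappa(2^j|d|)\le4$. Summing over the $J+1\le C\lambda_1$ levels bounds the expected total by $N_0=C\varepsilon^{-2}\lambda_1\lambda_R$, on every instance.

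Abort a copy, and let it report $0$, if its next batch would bring its total above $16N_0$. By Markov's inequality this has probability at most $1/16$. By Lemma 6, each capped copy is within $\varepsilon$ of $S$ with probability at least $7/8$. Run the copies in parallel and apply the second part of Lemma 6. ∎

### C.5 The Information Inequality

*Proof of Lemma 5.* We include the private randomness in the transcript. Throughout, $\Pr$ and $\mathbb E$ refer to the case of fair coins.

**Reduction to one coin.** Fix a coin, with flips $s_1,s_2,\dots$, and set $W_t=s_1+\dots+s_t$. Let $\mathcal G_t$ be generated by the private randomness, all flips of all other coins, and $s_1,\dots,s_t$.

Let $T_k$ be the number of flips of this coin after $k$ rounds, with $T_0=0$ and $T=T_R\le N$. By induction on $k$, each $T_k$ is $\mathcal G_{T_{k-1}}$-measurable and is a stopping time.

For scale $j$, abbreviate $\gamma=\gamma_j$ and $\alpha=\alpha_j$, and define
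$$\Lambda_t=\prod_{i\le t}(1+s_i\tanh\gamma)=\frac{\exp(\gamma W_t)}{\cosh^t\gamma}.$$
This is a mean-one martingale. It is the density on $\mathcal G_t$ of the law $Q_j$ under which this coin has tilt $\gamma$ and all others are fair.

The prior is independent across coins, and the strategy is the same under all hypotheses. Hence $dP_j/dP_0$ is the product over coins of $1+\alpha(\Lambda_T-1)$. It follows that $\mathrm{KL}(P_0\|P_j)$ is the sum over coins of
$$\mathcal I_j:=\mathbb E\big[-\log\big(1+\alpha(\Lambda_T-1)\big)\big].$$
The values of $T$ for the different coins sum to at most $N$. It therefore suffices to prove that
$$\sum_j\mathcal I_j\le C\varepsilon^2\,\mathbb ET/\lambda_R.\tag{4}$$
We shall repeatedly use the bound
$$\sum_{j\ge1}4^j\,\mathbf 1\{4^j\le x\}\le4x/3\qquad(x\ge0).\tag{5}$$

**Step 1: information requires a large likelihood ratio.** Let $H=\varepsilon^{-1/4}>2$. Let $\zeta_j$ be the first time at which $\Lambda_t\ge H$, and put $\tau=\min\{\zeta_j,T\}$. Optional stopping and the orthogonality of martingale increments give
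$$\mathbb E\Lambda_\tau=1,\qquad\mathbb E(\Lambda_\tau-1)^2=\tanh^2\!\gamma\;\mathbb E\sum_{t<\tau}\Lambda_t^2\le\gamma^2H^2\,\mathbb ET.$$
Add the mean-zero variable $\alpha(\Lambda_\tau-1)$ to the integrand of $\mathcal I_j$.

On $\{T\le\zeta_j\}$, the result is $\psi(\alpha(\Lambda_\tau-1))$. This is at most $\alpha^2(\Lambda_\tau-1)^2$, because $\psi(v)\le v^2$ for $v\ge-1/2$.

On $\{\zeta_j<T\}$, the result is at most $-\log(1-\alpha)+\alpha(\Lambda_{\zeta_j}-1)\le2\alpha\Lambda_{\zeta_j}$. This event belongs to $\mathcal G_{\zeta_j}$, so $\mathbb E[\Lambda_{\zeta_j};\,\zeta_j<T]=Q_j(\zeta_j<T)$.

Using $\alpha_j\gamma_j^2=16\varepsilon^2$, we obtain
$$\mathcal I_j\le16\varepsilon^2\Big(\alpha_jH^2\,\mathbb ET+2\cdot4^j\,Q_j(\zeta_j<T)\Big).$$
Now $H^2\sum_j\alpha_j\le22\sqrt\varepsilon\le22/\lambda_R$. Thus (4) follows once we show that
$$\Sigma:=\sum_j4^j\,Q_j(\zeta_j<T)\le C\,\mathbb ET/\lambda_R.\tag{6}$$

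**Step 2: summing over scales.** Let $\nu_j$ be the first time at which $\Lambda_t\ge2$, and set $q_j=Q_j(\nu_j<T)$. One flip multiplies $\Lambda$ by at most $3/2$, so $\Lambda_{\nu_j}\le3$. Hence $q_j\le3\Pr(\nu_j<T)$.

On $\{\nu_j<T\}$ we have $\gamma_jW_{\nu_j}\ge\log2$, and so $4^j\le\max_{t\le T}W_t^2/(\log2)^2$. By (5) and Doob's inequality,
$$\sum_j4^jq_j\le\frac{4}{(\log2)^2}\,\mathbb E\max_{t\le T}W_t^2\le34\,\mathbb ET.\tag{7}$$
Since $\nu_j\le\zeta_j$, this proves (6) when $\lambda_R<16$, which includes the fully adaptive bound. From now on, assume $\lambda_R\ge16$.

**Step 3: evidence rarely grows early.** For $A>0$, let $F_j(A)$ be the event that some $t\le T$ satisfies both $\gamma^2t\le A$ and $\Lambda_t\ge3\exp(2A)$.

Under $Q_j$, the ratio $\Lambda_{t+1}/\Lambda_t$ has conditional mean $1+\tanh^2\gamma\le\exp(\gamma^2)$. Thus $\Lambda_t\exp(-\gamma^2t)$ is a $Q_j$-supermartingale.

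On $F_j(A)$ we have $\nu_j<T$. The supermartingale is at most $3$ at time $\nu_j$, and it later reaches $3\exp(A)$. The maximal inequality, applied from time $\nu_j$, gives
$$Q_j(F_j(A))\le q_j\exp(-A).\tag{8}$$

**Step 4: some batch is ordered early.** Define $A_1=\lambda_R/16\ge1$ and $A_{k+1}=\exp(3A_k)$. We claim that $A_k\le\lambda_{R-k+1}/16$ for all $k\le R$.

Indeed, $\lambda_R\ge16$ implies $\lambda_{i}=\exp(\lambda_{i+1})\ge\exp(16)$ for $i<R$. The claim for an index $k<R$ therefore gives $A_{k+1}\le\lambda_{R-k}^{3/16}\le\lambda_{R-k}/16$. In particular, since $\lambda_1\ge16$,
$$3\exp(2A_R)\le3\exp(\lambda_1/8)\le\exp(\lambda_1/4)=H.$$

Let $B_1=\{\gamma^2T_1>A_1\}$. For $2\le k\le R$, let
$$B_k=\{\gamma^2T_{k-1}\le A_{k-1},\ \gamma^2T_k>A_k\}.$$
If none of these events occurs, then $\gamma^2T\le A_R$. If also $\zeta_j<T$, then $F_j(A_R)$ occurs. Therefore
$$\{\zeta_j<T\}\subseteq F_j(A_R)\cup B_1\cup\dots\cup B_R.$$

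The event $B_1$ belongs to $\mathcal G_0$, so $Q_j(B_1)=\Pr(B_1)\le\Pr(\gamma^2T>A_1)$.

For $k\ge2$, the event $B_k$ belongs to $\mathcal G_{T_{k-1}}$. On $B_k\setminus F_j(A_{k-1})$ we have $\Lambda_{T_{k-1}}<3\exp(2A_{k-1})$. Changing measure at time $T_{k-1}$ gives
$$Q_j(B_k)\le Q_j(F_j(A_{k-1}))+3\exp(2A_{k-1})\Pr(\gamma^2T>A_k).$$

By (5), $\sum_j4^j\Pr(\gamma_j^2T>A)\le4\,\mathbb ET/(3A)$. Combining this with (7), (8) and $A_k=\exp(3A_{k-1})$ yields
$$\Sigma\le\Big(\frac4{3A_1}+4\sum_{k=1}^{R-1}\exp(-A_k)+34\sum_{k=1}^R\exp(-A_k)\Big)\mathbb ET.$$
Since $A_{k+1}\ge A_k+1$, each sum is at most $2/A_1$. Hence $\Sigma\le78\,\mathbb ET/A_1$. This proves (6), and with it the lemma. ∎

### C.6 Lower Bound and Certified Reward Shift

*Proof of Theorem 2.* We embed $M$ coins, with tilts $\gamma^{(1)},\dots,\gamma^{(M)}$, into an RLHF instance in two ways. In both, $\hat r\equiv1/2$, the distributions $\rho_{\rm label}$ and $\pi_{\rm ref}$ are uniform, and fair coins correspond to $r^\star=\hat r$. Draws of prompts and rollouts do not depend on the tilts, so they count as private randomness.

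*Coins as prompts.* Take prompts $1,\dots,M$ and responses $0,1$, with
$$r^\star(x,y)=\tfrac12+(2y-1)\gamma^{(x)}.$$
Since $\sigma(2\gamma)=(1+\tanh\gamma)/2$, comparing the two responses of $x$ is a flip of coin $x$. Comparing identical responses is private randomness. Here $S^2=M^{-1}\sum_x(\gamma^{(x)})^2$. Under the prior of $P_j$, this converges in probability to $16\varepsilon^2$ as $M\to\infty$.

*Coins as responses.* Take one prompt and responses $1,\dots,M$. For scale $j$, let $\eta=2\operatorname{artanh}(\tfrac12\tanh\gamma_j)$. Then $\sigma(\eta)=\tfrac12+\tfrac14\tanh\gamma_j$ and $0.9\gamma_j\le\eta\le\gamma_j$. Set
$$r^\star(y)=\tfrac12+\eta\,\mathbf 1\{\gamma^{(y)}\ne0\}.$$
To simulate a label on $(y,y')$, choose one of the two responses uniformly and flip its coin. Declare it the winner exactly when the flip is $+1$. Then $y$ wins with probability
$$\tfrac12+\tfrac14\big(\tanh\gamma^{(y)}-\tanh\gamma^{(y')}\big)=\sigma\big(r^\star(y)-r^\star(y')\big).$$
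This simulation uses one flip per label, preserves rounds, and does not depend on $j$. Under the prior of $P_j$, $S^2$ converges in probability to $\alpha_j(1-\alpha_j)\eta^2\ge6\varepsilon^2$.

*Conclusion.* In either embedding, choose $M$ so large that $S>2\varepsilon$ with prior probability at least $1-\delta$, for every $j\le J_0$. The event $E=\{U\le2\varepsilon\}$ then has $P_0(E)\ge1/2$ and $P_j(E)\le2\delta$. By (2),
$$\mathrm{KL}(P_0\|P_j)\ge\tfrac14\log(1/\delta)\qquad(1\le j\le J_0).$$
Sum over $j$, and apply Lemma 5 and $J_0\ge c\lambda_1$. This gives the bound on $N$.

For the remaining bounds, use the first embedding with $j=1$. A coin that is never flipped contributes a factor $1$ to $dP_1/dP_0$. Every other coin contributes at least $1-\alpha_1$. At most $\min\{n,n_{\rm roll}\}$ coins are flipped, so
$$\tfrac14\log(1/\delta)\le\mathrm{KL}(P_0\|P_1)\le2\alpha_1\min\{n,n_{\rm roll}\}=128\,\varepsilon^2\min\{n,n_{\rm roll}\}.\qquad∎$$

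*Proof of Theorem 3.* The first statement follows from Lemmas 1 and 2 on the event $S\le U\le S+2\varepsilon$. For the converse, Lemma 2 shows that $2V\ge S$ with probability at least $1-\delta$. Apply Theorem 2 to $U=2V$. ∎

### C.7 Special Cases and Budget Allocation

*Proof of Theorem 4.* Embed coins as prompts. Give them independent tilts $\pm\gamma$ with equal probabilities, where $\gamma=3\varepsilon$. Then $S=3\varepsilon$. By (2), the divergence from the fair law to this mixture is at least $\frac14\log(1/\delta)$.

If prompt $x$ is drawn $k_x$ times, reveal $mk_x$ flips of its coin. This can only increase the divergence. A coin flipped $t$ times contributes
$$t\log\cosh\gamma-\mathbb E\log\cosh(\gamma W_t).$$
This is zero for $t\le1$. In general it is at most $\gamma^4t^2/4$, because $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ and $\mathbb EW_t^4\le3t^2$. It is therefore at most $\gamma^4t(t-1)/2$ for every $t$. Moreover,
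$$\mathbb E\sum_xmk_x(mk_x-1)=nm(m-1)+m^2n(n-1)/M.$$
Letting $M\to\infty$ gives $nm(m-1)\ge c\,\varepsilon^{-4}\log(1/\delta)$. Multiplying by the bound on $n$ from Theorem 2 gives $(nm)^2\ge c\,\varepsilon^{-6}\log^2(1/\delta)$.

For the upper bound, compute $Z=GG'/2$ on each pair, with $b=\lceil14/\varepsilon\rceil\ge14\lambda_1$. Lemma 3 and (1) give
$$|\mathbb EZ-S^2|\le\tfrac52\varepsilon^4,\qquad\mathbb EZ^2\le C(\mathbb Eg^4+\varepsilon^2)\le C(S^2+\varepsilon^2).$$
The average over $C\varepsilon^{-2}$ pairs satisfies the conditions of Lemma 6, which completes the proof. ∎

*Proof of Corollary 1.* The algorithm pulls or returns at most $T+1$ distinct arms. Treat these as coins, numbered in order of first use. The law $P_j$ corresponds to a reservoir with $\alpha=\alpha_j$ and $\Delta=\frac12\tanh\gamma_j$, and so $3\varepsilon^2\le\alpha\Delta^2\le4\varepsilon^2$. By Lemma 5 with $N=R=T$, some $j$ satisfies
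$$\mathcal K:=\mathrm{KL}(P_0\|P_j)\le C\varepsilon^2T/\log(1/\varepsilon).$$

Let $\Lambda^{(i)}$ be the final likelihood ratio of arm $i$, and put $v_i=\alpha(\Lambda^{(i)}-1)$. Since $\mathbb Ev_i=0$,
$$\mathcal K=-\sum_i\mathbb E\log(1+v_i)=\sum_i\mathbb E\psi(v_i).$$
Let $\hat\imath$ be the returned arm. By Jensen's inequality, the probability under this reservoir that it is suboptimal is
$$\mathbb E\Big[(1-\alpha)\prod_{i\ne\hat\imath}(1+v_i)\Big]\ge\tfrac12\exp\big(-\mathcal K-\mathbb E\log(1+v_{\hat\imath})\big).$$
For all $v>-1$, we have $\psi(v)\ge0$ and $\log(1+v)\le\psi(v)+2\log2-1$. Hence $\mathbb E\log(1+v_{\hat\imath})\le\mathcal K+2\log2-1$. The error probability is therefore at least $\frac18\exp(1-2\mathcal K)\ge\frac13\exp(-2\mathcal K)$. ∎

*Proof of Corollary 2.* Every $(\varepsilon,\delta)$-certificate meets the hypothesis of Theorem 2, which bounds each of the three cost terms from below. The audit of Theorem 1 has $n_{\rm roll}=2n$ and attains all three bounds up to absolute constants. ∎
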